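\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Continuous-Time Markowitz Problems and\\ Utility Maximisation under Arbitrary Closed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
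General existence proofs in portfolio optimisation form convex combinations of an optimising sequence, and so they need convex constraints. For continuous prices in a general filtration, we prove a \emph{compactness principle which preserves every closed constraint}. Any sequence of strategies with uniformly integrable losses has a subsequence and a randomised limit strategy, whose positions are the limit in law of the given positions and whose final gains are, for every risk-averse investor, at least as good as the limit of the given gains. No bound on the positions is needed. It follows that mean-variance hedging, the Markowitz problem and concave utility maximisation have \emph{solutions in feedback form} under arbitrary closed constraints, such as integer or cardinality constraints. The wealth equation is solved in the weak sense. Examples show that weak solutions, continuity of prices and risk aversion are all needed. The proof removes oscillations by an extreme point argument, and concentrations by sorting a population of investors according to their wealth.
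\end{abstract}

\section{Introduction}
An investor who trades only whole lots, or holds at most ten stocks at a time, faces a constraint which is closed, unbounded and not convex. We ask whether such an investor has an optimal strategy in continuous time. Czichowsky and Schweizer \cite{CS13} proved that the set of constrained final gains is closed in $L^2$ whether or not the constraint is convex. But a closed subset of a Hilbert space need not contain a point nearest to a given payoff, and their \emph{existence} result is therefore restricted to convex constraints. The general theory of utility maximisation has the same restriction, because the compactness principle of Delbaen and Schachermayer \cite{DS94,DS99} works with convex combinations. To our knowledge, existence under non-convex constraints and with general random coefficients has only been obtained for criteria where wealth factors out of the value function.

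Our main result, Theorem \ref{main}, is a compactness principle for integrals of a continuous local martingale which \emph{does not convexify the positions}. It assumes only that losses are uniformly integrable. The limit is a genuine stochastic integral of the given prices, but its integrand may use private randomness which reveals nothing about the future of the market. We deduce existence under every closed predictable constraint for mean-variance hedging of any payoff, for both forms of the Markowitz problem, and for concave utility functions on the half-line or the real line.

Two things go wrong along an optimising sequence. Positions may \emph{oscillate}, so that the limit holds a probability distribution of positions at each instant. They may also \emph{concentrate}, becoming huge on short time intervals. The limit then contains lotteries and losses which no strategy produces. These cannot simply be discarded: later positions depend on their outcomes, and averaging over the outcomes violates the constraint. We first show that every limit is a mixture of limits in which the position is a function of market information and current wealth. For such a limit, we then construct a population of investors who are repeatedly sorted by wealth, and we give each the position belonging to his \emph{rank}. A discrete maximum principle shows that this population does at least as well as the limit, without using its lotteries.

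Section \ref{sec:form} states the results and gives the counterexamples. Section \ref{sec:rel} describes limits of strategies by occupation measures. Oscillations are treated in Section \ref{sec:ext} and concentrations in Section \ref{sec:rank}, where the main theorems are proved. Several technical arguments are deferred to Section \ref{sec:proofs}, and Section \ref{sec:lit} discusses the literature.

\section{Formulation of the problem and main results}\label{sec:form}
We work on a filtered probability space $(\Omega,\F,(\F_t)_{0\le t\le T},P)$ with the usual conditions, and assume that $\F=\F_T$ is countably generated up to null sets. The filtration $\mathbb F$ is otherwise arbitrary. Discounted prices are given by a \emph{continuous} $\R^d$-valued process $S$ which is a local martingale under a fixed measure $Q\approx P$, and we put $Z:=dQ/dP$. \textbf{Expectations and martingale properties refer to $Q$ unless $P$ is indicated.} Write $d\la S\ra=c\,dB$, where $B$ is adapted, continuous and strictly increasing with $B_0=0$ and $B_T\le1$. Let $\Pi$ be the orthogonal projection on the range of $c$. The gains process $\vt\cdot S=\int\vt\,dS$ depends only on $\Pi\vt$.

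A \emph{constraint} is a predictable correspondence $C$ with non-empty closed values in $\R^d$ such that $\Pi C$ is closed $Q\otimes B$-a.e. These are the conditions of the closedness theorem in \cite{CS13}. The last one is automatic if $c$ is invertible. A function of $(\omega,t,x)$ is called predictable if it is measurable for the product of the predictable and Borel $\sigma$-fields.

\begin{defi}
An \emph{extension} is a product of $\Omega$ with a Polish space, equipped with a probability having first marginal $Q$ and with a filtration $\mathbb G\supseteq\mathbb F$ which satisfies the usual conditions and in which all $\mathbb F$-martingales remain martingales. A \emph{randomised strategy} is a $\mathbb G$-predictable $S$-integrable process $\vt$ on an extension. It is \emph{admissible} if $X=\vt\cdot S$ is a supermartingale, and \emph{ordinary} if it is $\mathbb F$-predictable. It is a \emph{feedback strategy} if $\vt_t=\phi(\omega,t,X_t)$ for an $\mathbb F$-predictable function $\phi$.
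\end{defi}

We extend $P$ by keeping the density $Z$. The condition on $\mathbb G$ says that $E[\xi|\F]$ is $\F_t$-measurable for bounded $\G_t$-measurable $\xi$, so it is the same for $P$ and $Q$. Thus randomised strategies are the usual strict controls of the weak formulation. A feedback strategy is a weak solution of $dX=\phi(t,X)\,dS$.

Probability kernels $\nu^n$ from a finite measure space to a Polish space converge \emph{stably} to $\nu$ if the integrals of all bounded measurable functions which are continuous in the second variable converge. Random variables on extensions converge stably if their conditional laws given $\F$ do. We use the following facts from \cite{JM,CRV}. Over a countably generated base, the kernels form a metrisable standard Borel space. A family whose mean measures are tight is relatively compact. Integrals of nonnegative measurable functions which are lower semicontinuous in the second variable are lower semicontinuous. Stable convergence is unaffected by an equivalent change of the base measure.

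\begin{thm}[Compactness principle]\label{main}
Let $(\vt^n)$ be admissible randomised strategies, for instance ordinary ones, such that the losses $(\vt^n\cdot S_T)^-$ are uniformly integrable. Along a subsequence, $\vt^n\cdot S_T$ converges stably to a kernel $\nu$, and there is an admissible randomised strategy $\vt$ with the following properties.

\smallskip\noindent
\textbf{1)} Almost surely, we have for all $y\in\R$ that
\begin{equation}\label{dom}
E\big[(y-\vt\cdot S_T)^+\,\big|\,\F\big]\le\int(y-x)^+\,\nu(dx).
\end{equation}

\noindent
\textbf{2)} For every bounded predictable $h(\omega,t,z)$ which is continuous in $z$,
$$E\int_0^Th(t,\Pi_t\vt^n_t)\,dB_t\longrightarrow E\int_0^Th(t,\Pi_t\vt_t)\,dB_t.$$
If all $\vt^n$ take values in a constraint $C$, then $\vt$ can be chosen $C$-valued.

\smallskip\noindent
\textbf{3)} If the $\vt^n\cdot S$ are martingales and $(\vt^n\cdot S_T)$ is uniformly integrable, then $\vt\cdot S$ is a martingale, and a.s.\ $E[f(\vt\cdot S_T)|\F]\le\int f\,d\nu$ for all convex $f:\R\to\R$.
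\end{thm}

Inequality \eqref{dom} is second order stochastic dominance, conditionally on the whole market. It therefore also applies to criteria which depend on $\omega$.

For quadratic criteria, we assume $Z\in L^2(P)$. For continuous $S$, the existence of such a $Q$ is equivalent to the absence-of-arbitrage assumption in \cite{CS13}; see Theorem 6.2 there and Theorem 3.2 and Proposition 3.4 in \cite{CC}. Let $\Theta^r(C)$ consist of the $C$-valued randomised strategies for which $\vt\cdot S$ is a $Q$-martingale and $\vt\cdot S_T\in L^2(P)$. It contains the class $\overline{\Theta(C)}$ of \cite{CS13}. Given $H\in L^2(\F,P)$, $\gamma>0$ and $a\in\R$, we want to
\begin{align}
&\text{minimise }E_P\big[|\vt\cdot S_T-H|^2\big],\label{MVH}\\
&\text{maximise }E_P[\vt\cdot S_T]-\tfrac\gamma2\Var_P[\vt\cdot S_T],\label{MV1}\\
&\text{minimise }\Var_P[\vt\cdot S_T]\text{ subject to }E_P[\vt\cdot S_T]=a.\label{MV2}
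\end{align}

\begin{thm}\label{quad}
Suppose that $Z\in L^2(P)$, and let $C$ be any constraint with $\Theta^r(C)\ne\emptyset$. Over $\Theta^r(C)$, the problems \eqref{MVH} and \eqref{MV1} are solved by feedback strategies, and \eqref{MV2} has a solution whenever it is feasible.
\end{thm}

\begin{thm}\label{util}
Let $U:\Omega\times\R\to[-\infty,\infty)$ be measurable, and increasing, concave and upper semicontinuous in $x$. Put $V(y):=\sup_x(U(x)-xy)$ and suppose that
\begin{equation}\label{dual}
E_P[V(yZ)^+]<\infty\quad\text{for all }y>0.
\end{equation}
Let $C$ be any constraint. If the supremum of $E_P[U(\vt\cdot S_T)]$ over all $C$-valued admissible randomised strategies is not $-\infty$, it is finite and attained by a feedback strategy.
\end{thm}

Random endowments are included through the dependence on $\omega$. The \emph{classical case} is $U(x)=U_0(x_0+x)$, where $x_0>0$ and $U_0$ is deterministic, finite on $(0,\infty)$ and $-\infty$ on $(-\infty,0)$. One then optimises over all nonnegative wealth processes. In this case the proof allows the martingale measure in \eqref{dual} to depend on $y$, which gives the dual finiteness condition of Kramkov and Schachermayer \cite{KS03}.

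\begin{prop}\label{values}
Suppose in addition that $0\in C$. Then \eqref{MVH}, \eqref{MV1} and the classical case of Theorem \ref{util} have the same values over ordinary as over randomised strategies.
\end{prop}

So randomisation does not improve these values. It is needed to attain them.

\begin{example}[Ordinary strategies do not suffice]
This combines the control problem of Bene\v s \cite{Be} with Tanaka's equation. Let $S_t=W_t+t$ for a $P$-Brownian motion $W$ generating $\mathbb F$, let $C=\{-1,1\}$ and let $H$ be constant. Put $Y=\vt\cdot S-H$ and $u=\vt\sign(Y)$. Under $P$, the process $|Y|$ is a reflected Brownian motion with drift $u\ge-1$, driven by $u\cdot W$. Let $R$ be the reflected process with the same start and driver but with drift $-1$, and let $g$ be its last zero, or $0$ if there is none. The law of $R$ does not depend on $\vt$, and Skorohod's formula gives $|Y_T|\ge R_T+\int_g^T(1+u_s)\,ds$.

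Since $P[g<s|\G_s]>0$ a.s.\ for $s>0$, the lower bound $E_P[R_T^2]$ is attained exactly when $dY=-\sign(Y)\,dS$. This equation has a weak solution and no strong one. By Proposition \ref{values} for $C+1$ and $H+S_T$, no ordinary strategy is optimal among ordinary strategies. The same holds for \eqref{MV1}, because any solution of that problem solves \eqref{MVH} for a constant $H$; see \eqref{embed}.
\end{example}

\begin{example}[Prices must be continuous]
Let $S_t=\one_{\{\tau\le t\}}-t\wedge\tau$ in its own filtration, where $\tau$ is exponential with rate $\frac12$ under $P$. There is an equivalent martingale measure with bounded density. Take $C=\{-1,1\}$ and $H=0$. Before $\tau$, the process $X=\vt\cdot S$ has derivative $-\vt$. On any extension, we thus have
$$E_P[X_T^2]=E_P[X_{(\tau\wedge T)-}^2]+\tfrac12E_P\int_0^{\tau\wedge T}(2X_t\vt_t+1)\,dt=\tfrac12E_P[X^2_{(\tau\wedge T)-}]+\tfrac12E_P[\tau\wedge T].$$
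The first term on the right becomes arbitrarily small if $\vt$ alternates quickly. It is at least $\frac14E_P\int_0^{\tau\wedge T}X_t^2\,dt>0$. So no randomised strategy is optimal.
\end{example}

\begin{example}[Risk aversion is needed]
Let $S_t=W_t-t$ and $C=[0,\infty)$, and maximise $P[X_T\ge1]$ subject to $X\ge-1$. Holding $n$ shares until $X$ leaves $(-1,1)$ gives values tending to $\frac12$. Every non-zero randomised strategy has $E_P[X_T]<0$ and hence a value below $\frac12$. So Theorem \ref{util} fails without concavity, and one cannot ask for equality in \eqref{dom}.
\end{example}

\section{Relaxed strategies and their limits}\label{sec:rel}
We first normalise the market. Replace $S$ by $c^{-1/2}\cdot S$, using the pseudoinverse, and replace $\vt$ and $C$ by $c^{1/2}\vt$ and $c^{1/2}C$. Then change time by the inverse of $B$, and freeze prices and filtration after $B_T$. These operations preserve final gains, and they carry extensions and feedback strategies back and forth. So we assume from now on that
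$$T=2,\qquad d\la S\ra=\Pi\,dt,\qquad \Pi_t=0\ \text{ and }\ \F_t=\F\ \text{ for }t\ge1,$$
and that all positions lie in the range of $\Pi$. For a bounded $\mathbb F$-martingale $N$, write $d\la S,N\ra=\zeta^Ndt$, so that $E\int|\zeta^N|^2dt<\infty$. Integrals with respect to a measure $q$ are written $q(f)$. For a probability $q$ on $\R^d$, we put $\bar q:=q(z)$ and $\Var q:=q(|z-\bar q|^2)$.

\begin{defi}
For $\ve\ge0$, an \emph{$\ve$-strategy} is a pair $(X,q)$ on an extension. Here $q$ is a predictable process of probability measures on the range of $\Pi$, and $X$ is a continuous local martingale null at $0$ with
$$d\la X\ra=\big(\ve^2+q(|z|^2)\big)dt,\qquad d\la X,N\ra=\bar q^\top\zeta^Ndt$$
for all bounded $\mathbb F$-martingales $N$. It is \emph{admissible} if $X$ is a supermartingale, and \emph{bounded} if $q$ is carried by a fixed ball. A $0$-strategy is also called a \emph{relaxed strategy}.
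\end{defi}

The process $X^\perp:=X-\bar q\cdot S$ is orthogonal to all bounded $\mathbb F$-martingales and has $d\la X^\perp\ra=(\ve^2+\Var q)\,dt$. So randomised strategies are exactly the relaxed strategies with $q=\delta_\vt$.

We always take $\mathbb F$-predictable versions of conditional expectations of processes given $\F$. For a bounded $\ve$-strategy and a bounded $\mathbb G$-predictable $h$, we have
\begin{equation}\label{proj}
E[h\cdot X_t\,|\,\F]=\int_0^tE[h_s\bar q_s\,|\,\F]\,dS_s.
\end{equation}
Indeed, both sides are $\F_t$-measurable, and their products with $N_t$ have the same expectation $E\int_0^th\,\bar q^\top\zeta^Nds$.

Let $\Y$ be the space of predictable probability kernels $m_t(dx,dz)$ from $(\Omega\times[0,T],Q\otimes dt)$ to $\R\times\R^d$, with the stable topology. We also view $m$ as a measure, so that $m(h)=E\int_0^Tm_t(h)\,dt$. We write $\mu_t$ for the $x$-marginal of $m_t$, $\mu$ for the associated measure, and $\nu:=\int_1^2\mu_t\,dt$. The \emph{occupation measure} of $(X,q)$ is
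$$m_t:=E[\delta_{X_t}\otimes q_t\,|\,\F].$$
For a relaxed strategy, $\nu$ is the conditional law of $X_T$. We call $m$ \emph{pure} if it is carried by the graph $z=\phi(\omega,t,x)$ of a predictable function. A relaxed strategy with a pure occupation measure is a feedback strategy.

Next come some elementary estimates. Fix $\psi(x):=\log(1+e^{-x})$ and $w:=\psi''$, so that $x^-\le\psi(x)\le1+x^-$ and $0<w\le1$. For an admissible $\ve$-strategy, $\psi(X)$ is a nonnegative submartingale with compensator $A=\frac12\int w(X)\,d\la X\ra$, and
\begin{equation}\label{apriori}
Q[\sup\nolimits_t|X_t|\ge R]\le 2E[X_T^-]/R,\qquad E[A_T]=E[\psi(X_T)]-\psi(0).
\end{equation}
So a bound on $E[X_T^-]$ makes the occupation measures relatively compact. Stopping when $A$ reaches $R$, or when $X$ reaches $-R$, gives
\begin{equation}\label{tails}
E[(A_T-R)^+]\le E[\psi(X_T);A_T\ge R],\qquad R\,Q[\inf X\le-R]\le E[X_T^-;\inf X\le-R].
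\end{equation}
Conversely, a continuous local martingale null at $0$ is a supermartingale if
\begin{equation}\label{crit}
E[X_T^-]<\infty\qquad\text{and}\qquad\liminf_{R\to\infty}R\,Q[\inf X\le-R]=0.
\end{equation}
To see this, stop at $-R$ and let $R\to\infty$ to get $X_\tau^-\le E[X_T^-|\G_\tau]$ for all stopping times $\tau$.

The next two lemmas are of a standard type. They are proved in Section \ref{sec:proofs}.

\begin{lemma}\label{compact}
Fix $\ve\ge0$, and let $(X^n,q^n)$ be admissible $\ve$-strategies with uniformly integrable losses $(X^n_T)^-$. Suppose that their occupation measures satisfy
\begin{equation}\label{NC}
\lim_{l\to\infty}\limsup_{n\to\infty}m^n\big(w(x)|z|^2\one_{\{|z|>l\}}\big)=0.
\end{equation}
Then every limit point of $(m^n)$ is the occupation measure of an admissible $\ve$-strategy.
\end{lemma}

\begin{lemma}\label{mix}
Let $\pi$ be a probability on $\Y$ and $\mathcal A\subseteq\Y\times\Y$ a Borel set. Suppose that for $\pi$-a.e.\ $m'$, some admissible randomised strategy has an occupation measure $m''$ with $(m',m'')\in\mathcal A$. Then $m''$ can be chosen measurably in $m'$. If $\int E[\nu''(x^-)]\,d\pi<\infty$, then $\int m''\,d\pi$ is the occupation measure of an admissible randomised strategy.
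\end{lemma}

Condition \eqref{NC} excludes concentrations, and it is not available in Theorem \ref{main}. We therefore work with all limits. Let $\M\subseteq\Y$ be the set of limits of occupation measures of admissible $\ve_n$-strategies with $\ve_n\to0$ and uniformly integrable losses.

\begin{lemma}\label{good}
For each $m\in\M$, there are bounded relaxed strategies $(X^n,q^n)$ with uniformly integrable losses such that $m^n_t\to m_t$ weakly for a.e.\ $(\omega,t)$, and such that the conditional laws of $\sup_t|X^n_t|$ given $\F$ are a.s.\ tight in $n$. Consequently $\M$ is convex, $\mu_t=\nu$ a.e.\ on $[1,2]$, and
\begin{equation}\label{sub}
\mu_t(x^-)\le E[\nu(x^-)\,|\,\F_t]\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Given an admissible $\ve$-strategy, let $\tau$ be the time when $\la X\ra$ reaches a large level, capped at $T$. Up to $\tau$, let $q'$ be the image of $q$ under the projection on a large ball around $0$, and put $q'=\delta_0$ afterwards. Then $\Var q'\le\Var q$. With $0/0:=0$, the process
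$$X':=\bar q'\cdot S+\Big(\frac{\Var q'}{\ve^2+\Var q}\Big)^{1/2}\cdot X^\perp$$
makes $(X',q')$ a bounded relaxed strategy. As the ball grows, $\limsup E\la X'-X^\tau\ra_T\le\ve^2T$. Moreover $X_\tau^-\le E[X_T^-|\G_\tau]$. So $m$ is a stable limit of occupation measures of bounded relaxed strategies with uniformly integrable losses.

For $f$ in a countable dense subset of $C_c(\R^{1+d})$, the processes $m^n_t(f)$ now converge weakly in $L^2$ to $m_t(f)$. The variables $Q[\sup|X^n|\ge R\,|\,\F]$, $R\in\mathbb N$, are bounded and have expectations $O(1/R)$. By Mazur's lemma, suitable forward convex combinations of all these sequences converge a.e., with the same weights. Choosing one of finitely many strategies by an initial lottery realises these combinations. This gives the required sequence and also the convexity of $\M$. The last two assertions hold for each $m^n$ and pass to the limit.
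\end{proof}

\begin{lemma}\label{defect}
The defect $\mathfrak d(m):=E[\nu(\psi)]-\psi(0)-\frac12m(w(x)|z|^2)$ is nonnegative on $\M$. It vanishes if and only if $m$ is the occupation measure of an admissible relaxed strategy.
\end{lemma}

\begin{proof}
Admissible relaxed strategies have defect $0$ by \eqref{apriori}. For the sequence in Lemma \ref{good}, we have $E[\nu^n(\psi)]\to E[\nu(\psi)]$. So $\mathfrak d(m)\ge0$ by lower semicontinuity. If $\mathfrak d(m)=0$, then $m^n(w|z|^2)\to m(w|z|^2)$. Subtracting the integrals of the bounded function $w\min(|z|^2,l^2/2)$ yields \eqref{NC}, and Lemma \ref{compact} applies.
\end{proof}

\section{Extreme points and feedback structure}\label{sec:ext}
We now show that every element of $\M$ is a mixture of pure ones. The idea is to divide a population into two halves which use different positions, while their combined occupation measure stays exactly the same.

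Let $\lambda:=Q\otimes dt\otimes dx$, and let $\|\cdot\|$ be the norm of $L^2(\lambda)$. A \emph{bounded rule} is a predictable kernel $k(\omega,t,x;dz)$ of probabilities carried by the range of $\Pi$ and by a fixed ball. We put $\sigma^2:=\Var k$.

\begin{lemma}\label{energy}
Fix $\ve>0$.

\smallskip\noindent
\textbf{1)} The occupation measure of a bounded $\ve$-strategy has the form $\rho(\omega,t,x)\,k(dz)\,d\lambda$ for a bounded rule $k$, and $\ve^2\|\rho\|^2+\|\sigma\rho\|^2\le E|X_T|$. Every bounded rule occurs in this way.

\smallskip\noindent
\textbf{2)} Let $k$ be a bounded rule, and let $g(\omega,t,x,z)$ be predictable with $|g|\le1$ and $k(g)=0$. Let $r,s\in L^2(\lambda)$. If $(r+sg)\,k\,d\lambda$ is a linear combination of occupation measures of bounded $\ve$-strategies with coefficients adding up to $0$, then
\begin{equation}\label{star}
\|r\|_*:=\big(\ve^2\|r\|^2+\|\sigma r\|^2\big)^{1/2}\le2\|\sigma s\|.
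\end{equation}
\end{lemma}

The proof is in Section \ref{sec:proofs}. The constants depend neither on $\ve$ nor on the size of the positions, and this is what allows us to reach all of $\M$.

\begin{lemma}\label{split0}
Let $\ve>0$, let $m=\rho\,k\,d\lambda$ belong to a bounded $\ve$-strategy $(X,q)$, and take $g$ as above and $0<\kappa\le\frac1{10}$. There are bounded $\ve$-strategies $(X^\pm,q^\pm)$ with occupation measures
$$m^\pm=\big(\rho\pm r\pm\kappa(\rho-|r|)g\big)\,k\,d\lambda,\qquad\text{where }|r|\le\rho\text{ and }\|\sigma r\|\le2\kappa(E|X_T|)^{1/2}.$$
The laws of their final values average to the law of $X_T$.
\end{lemma}

\begin{proof}
1) Put $\chi(p):=(\rho-|p-\rho|)^+$. This function is $1$-Lipschitz in $p$, and it satisfies $\chi(p)=\chi(2\rho-p)$ and $0\le\chi(p)\le p$ for $p\ge0$. Start from $p_0:=\rho$ and $\alpha_0:=0$. Given $p_n\ge0$, put $\alpha_{n+1}:=\chi(p_n)/p_n\in[0,1]$. Lemma \ref{energy} gives a bounded $\ve$-strategy with rule $(1+\kappa\alpha_{n+1}g)k$, and we call its density $p_{n+1}$.

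Write $\Delta:=p_{n+1}-p_n$ and $e_n:=\alpha_np_n-\chi(p_n)$. The difference of two consecutive occupation measures is $(\Delta+\kappa(\alpha_{n+1}\Delta-e_n)g)\,k\,d\lambda$. So \eqref{star} gives $\|\Delta\|_*\le2\kappa(\|\Delta\|_*+\|e_n\|_*)$, and hence $\|\Delta\|_*\le\frac14\|e_n\|_*$. Since
$$e_{n+1}=\alpha_{n+1}\Delta+\chi(p_n)-\chi(p_{n+1}),$$
we get $\|e_{n+1}\|_*\le\frac12\|e_n\|_*$. Therefore $p_n$ converges in $L^2(\lambda)$ to some $p\ge0$, and $\alpha_np_n\to\chi(p)$. By Lemma \ref{compact}, $m^+:=(p+\kappa\chi(p)g)\,k\,d\lambda$ belongs to a bounded $\ve$-strategy.

2) Using $-g$ gives in the same way $m^-=(p'-\kappa\chi(p')g)\,k\,d\lambda$ with $p'\ge0$. Put $v:=p+p'-2\rho$. The symmetry of $\chi$ yields $|\chi(p)-\chi(p')|\le|v|$. So \eqref{star} for $m^++m^--2m$ gives $\|v\|_*\le2\kappa\|v\|_*$, and $v=0$. Thus $r:=p-\rho=\rho-p'$ satisfies $|r|\le\rho$ and $\chi(p)=\chi(p')=\rho-|r|$. Applying \eqref{star} to $m^+-m$ gives $\|\sigma r\|\le2\kappa\|\sigma\rho\|\le2\kappa(E|X_T|)^{1/2}$. Finally, $m^++m^-=2m$ shows that the laws of the gains average correctly at a.e.\ time, and hence at $T$ by continuity.
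\end{proof}

\begin{prop}\label{split}
If $m\in\M$ is not pure, it is the midpoint of two distinct elements of $\M$.
\end{prop}

\begin{proof}
1) Disintegrate $m=k(dz)\,d\mu$. As $k$ is not a.e.\ a Dirac measure, there are a $1$-Lipschitz $\gamma:\R^d\to[0,1]$ and a continuous $f:\R\to[0,1]$ with compact support such that, with $b:=k(\gamma)$,
$$v:=m\big(f(x)(\gamma(z)-b)^2\big)>0.$$
Fix $\eta>0$. Choose a predictable $[0,1]$-valued $\tilde b(\omega,t,x)$, continuous in $x$, with $\mu(|b-\tilde b|)<\eta$.

Take the sequence from Lemma \ref{good} and an independent Brownian motion $\beta$. The pair $(X^n+\ve\beta,q^n)$ is a bounded $\ve$-strategy. Its occupation measure $\rho^{n,\ve}k^{n,\ve}d\lambda$ is obtained by convolving $m^n_t$ in $x$ with the normal law $\mathcal N_{\ve^2t}$ of variance $\ve^2t$. Put $b^{n,\ve}:=k^{n,\ve}(\gamma)$. For fixed $\ve$, both $\rho^{n,\ve}$ and $\rho^{n,\ve}b^{n,\ve}$ converge a.e.\ to the corresponding convolutions of $m$. By Scheff\'e's lemma, they converge in $L^1(\lambda)$. Hence
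$$\lim_{n\to\infty}\int|b^{n,\ve}-\tilde b|\,\rho^{n,\ve}\,d\lambda\le\iint|b(x)-\tilde b(x+y)|\,\mathcal N_{\ve^2t}(dy)\,d\mu,$$
and the right-hand side is below $\eta$ for small $\ve$. A diagonal choice gives bounded $\ve_n$-strategies with $\ve_n\to0$ and uniformly integrable losses such that, after relabelling,
$$m^n=\rho^nk^nd\lambda\to m,\qquad m^n(|b^n-\tilde b|)\le\eta,\qquad E|X^n_T|\le c_0:=2E[\nu(x^-)]+1.$$

2) Apply Lemma \ref{split0} with $g^n:=\gamma-b^n$. The resulting strategies again have uniformly integrable losses. Along a subsequence, $m^{n,\pm}\to m^\pm\in\M$, and $m^++m^-=2m$. Since $k^n(g^n)=0$,
$$(m^{n,+}-m^n)(fg^n)=\kappa\,m^n\big(f(g^n)^2\big)-\kappa\int f|r^n|\,k^n\big((g^n)^2\big)\,d\lambda.$$
We have $k^n((g^n)^2)\le\min(1,(\sigma^n)^2)\le\sigma^n$. So the last integral is at most $\|f\|\,\|\sigma^nr^n\|\le c_1\kappa$, where $c_1:=2\|f\|\sqrt{c_0}$. Also $\liminf m^n(f(g^n)^2)\ge m(f(\gamma-\tilde b)^2)-2\eta\ge v-2\eta$. Because $|m^{n,+}-m^n|\le m^n$, replacing $g^n$ by $\gamma-\tilde b$ on the left costs at most $\eta$. In the limit,
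$$(m^+-m)\big(f(\gamma-\tilde b)\big)\ge\kappa(v-2\eta-c_1\kappa)-\eta.$$
This is positive if first $\kappa$ and then $\eta$ is chosen small enough.
\end{proof}

\begin{thm}\label{choquet}
\textbf{1)} Every $m\in\M$ is the barycentre of a probability $\pi$ carried by the pure elements of $\M$.

\smallskip\noindent
\textbf{2)} If $m$ belongs to an admissible relaxed strategy, then $\pi$-a.e.\ element belongs to an admissible feedback strategy, and $m$ belongs to an admissible randomised strategy.
\end{thm}

\begin{proof}
1) Choose a continuous superlinear $\Upsilon\ge0$ such that the affine, lower semicontinuous functional $I(m'):=1+E[\nu'(\Upsilon(x^-))]$ is finite at $m$. Its sublevel sets in $\M$ are compact. Indeed, given $m_j\in\M$ with $\sup_jI(m_j)<\infty$, choose a relaxed strategy $X^j$ from Lemma \ref{good} whose occupation measure is within $1/j$ of $m_j$ and which satisfies
$$E[(X^j_T+l)^-]\le E[\nu_j((x+l)^-)]+1/j\quad\text{for }l=0,\dots,j.$$
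The losses $(X^j_T)^-$ are then uniformly integrable, so that $(m_j)$ has a limit point in $\M$.

Hence the set of measures $\mathcal K:=\{0\}\cup\{tm':m'\in\M,\ t>0,\ tI(m')\le1\}$ is convex, compact and metrisable. Let $tm'\ne0$ be extreme in $\mathcal K$, and suppose that $m'=\frac12(m^++m^-)$ in $\M$. Then $tm'$ is the convex combination of the points $tI(m')m^\pm/I(m^\pm)\in\mathcal K$ with weights $I(m^\pm)/(2I(m'))$. So both points equal $tm'$, and comparing total masses gives $m^\pm=m'$. By Proposition \ref{split}, $m'$ is pure.

Choquet's theorem \cite{Ph} represents $m/I(m)$ by a probability on the extreme points $tm'$ of $\mathcal K$. Weighting it by $tI(m)$ and taking its image under $tm'\mapsto m'$ gives $\pi$.

2) We have $0=\mathfrak d(m)=\int\mathfrak d\,d\pi$. By Lemma \ref{defect}, $\pi$-a.e.\ element belongs to an admissible relaxed strategy, and this is a feedback strategy by purity. Now apply Lemma \ref{mix} with $\mathcal A$ the diagonal.
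\end{proof}

\section{Ranks and the removal of concentrations}\label{sec:rank}
A pure element of $\M$ can have a positive defect, and then it belongs to no strategy. We say that $m''$ \emph{improves} $m$ if $m''_t$ and $m_t$ have a.e.\ the same $z$-marginal, and if a.s.\ $\nu''((y-x)^+)\le\nu((y-x)^+)$ for all $y$. This is a Borel relation, and it is preserved by taking barycentres on both sides.

\begin{prop}\label{rank}
Every pure $m\in\M$ is improved by the occupation measure of an admissible relaxed strategy.
\end{prop}

Fix a pure $m\in\M$, carried by the graph of $\phi$. Let $x_t(u)$, $0<u<1$, be the quantile function of $\mu_t$, and let $z_t(u):=\phi(t,x_t(u))$ be the position at rank $u$. The next lemma, proved in Section \ref{sec:proofs}, says that apart from trading gains, wealth only moves from lower to higher ranks.

\begin{lemma}\label{flux}
There are nonnegative increasing right-continuous processes $\ell^u$, indexed by the dyadic $u\in(0,1)$, with $E[\ell^u_T]\le E[\nu(x^-)]$ and $E[\ell^u_T]\to0$ as $u\to0$, such that the following holds. For dyadic $u<v$, we have $\int_0^T\!\int_u^v|z_t(r)|^2\,dr\,dt<\infty$ a.s.\ and
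\begin{equation}\label{fluxeq}
\int_u^vx_t(r)\,dr=\Big(\int_u^vz(r)\,dr\Big)\cdot S_t+\ell^u_t-\ell^v_t\quad\text{for a.e.\ }(\omega,t).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{rank}]
1) \emph{The sorted population.} Let $K\ge8$ be a power of $2$, and put $n:=K-2$ and $\eta:=K^{-2}$. For $i=1,\dots,n$, define
$$\theta^i:=K\int_{i/K}^{(i+1)/K}z(r)\,dr,\qquad G^i:=\theta^i\cdot S,\qquad y^i:=G^i+K\big(\ell^{i/K}-\ell^{(i+1)/K}\big).$$
By \eqref{fluxeq}, $y^i_t$ is a.e.\ the average of $x_t$ over the $i$-th block. By right-continuity, $y^1_t\le\dots\le y^n_t$ for all $t<T$.

We define a right-continuous process $a=(a^1,\dots,a^n)$ with $a_0=0$. Between sorting times, put $da^i=dG^i$. Starting from time $0$, the next sorting time occurs when some $G^i$ has moved by $\eta$ since the previous one, and we then rearrange $a$ increasingly. There are a.s.\ finitely many sorting times, all in $[0,1]$. Sorting can only decrease partial sums, so
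$$\sum_{i\le j}a^i=\sum_{i\le j}G^i-L^j$$
for increasing step processes $L^j$ with $L^0=L^n=0$.

2) \emph{A maximum principle.} We claim that for $j=0,\dots,n$,
\begin{equation}\label{mp}
W^j:=L^j-K\ell^{(j+1)/K}-2\eta j(n-j)=\sum_{i\le j}(y^i-a^i)-K\ell^{1/K}-2\eta j(n-j)\le0.
\end{equation}
This is clear for $j\in\{0,n\}$ and at time $0$, and $W^j$ can increase only when $L^j$ jumps. Suppose that \eqref{mp} first fails at some sorting time, and let $j$ maximise $W^j$ at that time. Then $0<j<n$, $L^j$ has just jumped, and
$$0\ge W^{j+1}-2W^j+W^{j-1}=(y^{j+1}-y^j)-(a^{j+1}-a^j)+4\eta.$$
So $a^{j+1}-a^j\ge4\eta$. Since $L^j$ has jumped, the first $j$ coordinates did not hold the $j$ smallest values before sorting. One of them thus exceeded a later coordinate by at least $4\eta$. But the coordinates were in order at the previous sorting time, and each has since moved by at most $\eta$. This contradiction proves \eqref{mp}.

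For a sorted vector $b$, we have $\sum_i(y-b^i)^+=\max_{0\le j\le n}(jy-\sum_{i\le j}b^i)$. At all times, each coordinate of $a$ is within $2\eta$ of that of its increasing rearrangement. Since $2\eta j(n-j)+2\eta n\le1$, \eqref{mp} yields for a.e.\ $(\omega,t)$ and all $y$ that
\begin{equation}\label{put}
\frac1K\sum_{i=1}^n(y-a^i_t)^+\le\mu_t\big((y-x)^+\big)+\ell^{1/K}_T+\frac1K.
\end{equation}
As $a$ is constant on $[1,2]$, this also holds at $T$ with $\nu$ in place of $\mu_T$. By \eqref{sub} and right-continuity,
\begin{equation}\label{classD}
\frac1K\sum_{i=1}^n(a^i_t)^-\le E[\nu(x^-)|\F_t]+\ell^{1/K}_T+\frac1K\quad\text{for all }t.
\end{equation}

3) \emph{Discarding extreme ranks.} The process $\sum_i\psi(a^i)$ is unaffected by sorting. It\^o's formula, localisation and \eqref{classD} show that the measures
$$\alpha_K:=\frac1K\sum_{i=1}^nE\Big[\int_0^Tw(a^i_t)|\theta^i_t|^2dt\Big]\,\delta_{i/K}$$
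have bounded total mass. Along a subsequence, they converge vaguely on $(0,1)$ to a finite measure $\alpha$. Mass may escape to the endpoints, and we remove it. Put $J:=\{j_0+1,\dots,n-j_0\}$, where $j_0=j_0(K)$ is such that $j_0/K\to0$ slowly enough to have $\limsup_K\alpha_K(J/K)\le\alpha((0,1))$. Then $K/|J|\to1$, and the restrictions of $\alpha_K$ to $J/K$ are \emph{tight on $(0,1)$}.

4) \emph{A tagged investor.} Draw $\iota_0$ uniformly from $J$, independently of $\F$. At a sorting time, let $(c^i)_{i\in J}$ be the increasing rearrangement of the values $(a^i_-)_{i\in J}$ before sorting. Move the label $\iota$ by the corresponding permutation of $J$, breaking ties by index, so that $c^{\iota}=a_-^{\iota_-}$. Given $\F$, the label is uniform on $J$ at all times. Define
$$\vt^K:=\theta^{\iota_-},\qquad X^K:=\vt^K\cdot S,\qquad Y:=a^{\iota}=X^K+D^{\uparrow}-D^{\downarrow}.$$
Here $D^\uparrow$ and $D^\downarrow$ add up the positive and negative parts of the jumps $a^\iota-c^\iota$.

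The downward jumps may be large, but they only make $X^K$ larger than $Y$. To bound the upward jumps, let $(b^i)_{i\le n-j_0}$ be the increasing rearrangement of $(a^i_-)_{i\le n-j_0}$. Comparing order statistics of nested families gives $a^i\le b^i$ for $i\le n-j_0$, and $c^i\le b^i$ for $i\in J$. Hence
$$\sum_{i\in J}(a^i-c^i)^+\le\sum_{i\in J}(b^i-c^i)=\sum_{i\le j_0}(a^i_--b^i)\le\sum_{i\le j_0}(a^i_--a^i)=\Delta L^{j_0}.$$
Together with \eqref{mp} and Lemma \ref{flux}, this shows that
$$E[D^\uparrow_T|\F]\le\frac{L^{j_0}_T}{|J|}\le\frac{K\ell_T^{(j_0+1)/K}+1}{|J|}\longrightarrow0\quad\text{in }L^1.$$
By \eqref{classD}, the negative part of $Y-D^\uparrow=X^K-D^\downarrow$ is of class (D). So this process and $X^K$ are supermartingales. From \eqref{put}, we get
\begin{equation}\label{final}
E[(y-X^K_T)^+|\F]\le E[(y-Y_T+D^\uparrow_T)^+|\F]\le\frac K{|J|}\,\nu\big((y-x)^+\big)+r_K,
\end{equation}
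where $r_K$ does not depend on $y$ and tends to $0$ in $L^1$. Letting $y\to-\infty$ shows that the losses $(X^K_T)^-$ are uniformly integrable. The maximal inequality for $Y-D^\uparrow$ shows that $\sup_t|Y_t|$ is bounded in probability, uniformly in $K$.

5) \emph{Absence of concentration.} Consider $\Gamma_{K,l}:=\int_0^T|\vt^K_t|^2\one_{\{|\vt^K_t|>l\}}dt$. For a compact interval $I\subset(0,1)$, split this integral according to whether $\iota_t/K$ lies in $I$. On the event $\{\sup_t|Y_t|\le R\}$, the part with $\iota_t/K\notin I$ has expectation at most
$$\frac K{|J|}\,\frac{\alpha_K\big((J/K)\setminus I\big)}{\min_{[-R,R]}w}.$$
By step 3), this is uniformly small if $I$ is large. The other part has conditional expectation given $\F$ at most
$$\frac1{|J|}\sum_{i/K\in I}\int_0^T|\theta^i_t|^2\one_{\{|\theta^i_t|>l\}}dt.$$
For a.e.\ $\omega$, the block averages of $z$ converge to $z$ in $L^2([0,T]\times I')$ for every compact $I'\subset(0,1)$. So the last expression tends a.s.\ to $0$ as $l\to\infty$, uniformly in $K$. Choosing $R$, then $I$ and then $l$, we obtain $\Gamma_{K,l}\to0$ in probability, uniformly in $K$.

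By \eqref{tails}, the variables $\int_0^Tw(X^K)|\vt^K|^2dt$ are uniformly integrable. So the occupation measures $m^K$ of $\vt^K$ satisfy \eqref{NC}. By Lemma \ref{compact}, they have a limit point $m''$ which belongs to an admissible relaxed strategy. The inequality between $\nu''$ and $\nu$ follows from \eqref{final}. For bounded continuous $f$ on $\R^d$, we have a.e.
$$m^K_t(f(z))=\frac1{|J|}\sum_{i\in J}f(\theta^i_t)\longrightarrow\int_0^1f(z_t(u))\,du=m_t(f(z)),$$
where the last equality uses that $m$ is pure. So $m''$ improves $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Along a subsequence, the occupation measures converge to some $m\in\M$, and then $\vt^n\cdot S_T\to\nu$ stably. Write $m=\int m'\,d\pi$ as in Theorem \ref{choquet}. By Proposition \ref{rank} and part 2) of Theorem \ref{choquet}, $\pi$-a.e.\ $m'$ is improved by the occupation measure $m''$ of an admissible randomised strategy. For any such choice, $\int E[\nu''(x^-)]\,d\pi\le E[\nu(x^-)]<\infty$. So Lemma \ref{mix} gives an admissible randomised strategy $\vt$ whose occupation measure improves $m$. This is 1) and the convergence in 2).

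If the $\vt^n$ are $C$-valued, we take $h=1\wedge\operatorname{dist}(z,\Pi C)$ in the original variables and get $\Pi\vt\in\Pi C$ a.e. The correspondence $(\omega,t,z)\mapsto\{\theta\in C:\Pi\theta=z\}$ is predictable with closed values, so it has a predictable selector on its domain \cite{Ro}. Extend this by a selector of $C$ and evaluate it at $\Pi\vt$. The result is $C$-valued and has the same integral as $\vt$. This operation also preserves the feedback form.

In 3), we have $E[\nu(x)]=0$. Letting $y\to\infty$ in \eqref{dom} gives $E[\vt\cdot S_T|\F]\ge\nu(x)$, while $E[\vt\cdot S_T]\le0$. So equality holds in both, and $\vt\cdot S$ is a martingale. For equal means, \eqref{dom} is the convex order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quad}]
For $\vt\in\Theta^r(C)$ and $X=\vt\cdot S$, the equality $E_P[ZX_T]=0$ gives $|E_P[X_T]|^2\le\Var_P[Z]\Var_P[X_T]$. So in all three problems, an optimising sequence $(X^n_T)$ is bounded in $L^2(P)$. It is then uniformly integrable under $P$ and $Q$. Theorem \ref{main} gives a $C$-valued strategy whose gains process $X$ is a $Q$-martingale. Along the subsequence, we have $E_P[X_T]=\lim E_P[X^n_T]$ and, for every $H\in L^2(\F,P)$,
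$$E_P[|X_T-H|^2]\le E_P\big[\nu(|x-H|^2)\big]\le\liminf_{n\to\infty}E_P[|X^n_T-H|^2].$$
Hence this strategy is in $\Theta^r(C)$ and is optimal.

Now apply Theorem \ref{choquet} to a solution of \eqref{MVH}. Almost all the resulting feedback strategies can be taken $C$-valued. Their gains are supermartingales whose final means average to $0$, so almost all are martingales. Their hedging errors average to the minimum, so almost all are optimal. Finally,
\begin{equation}\label{embed}
E_P[X_T]-\tfrac\gamma2\Var_P[X_T]=\max_{y\in\R}\Big(y-\tfrac1{2\gamma}-\tfrac\gamma2E_P[|X_T-y|^2]\Big).
\end{equation}
If $y$ is the maximiser for a solution of \eqref{MV1}, then this solution solves \eqref{MVH} for $H=y$, and every solution of the latter problem solves \eqref{MV1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{util}]
We use $U(x)\le V(yZ)^++yZx$. Taking $y=1$ shows that the supremum is finite. Let $(X^n)$ be a maximising sequence with $E_P[U(X^n_T)]\ge-c_0$. Using the inequality with $y>1$ on an event $F$ and with $y=1$ on its complement, we get
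$$(y-1)E[-X^n_T\one_F]\le c_0+E_P[V(Z)^+]+E_P[V(yZ)^+\one_F].$$
For $F=\{X^n_T<0\}$, this bounds $E|X^n_T|$. For $F=\{X^n_T<-l\}$, letting $l\to\infty$ and then $y\to\infty$ shows that the losses are uniformly integrable. Taking $y$ small shows that $U(X^n_T)^+$ is uniformly integrable under $P$. In the classical case, the losses are bounded, and the last argument works with a different martingale measure for each $y$.

Along the subsequence from Theorem \ref{main}, upper semicontinuity and \eqref{dom} now give
$$\limsup_{n\to\infty}E_P[U(X^n_T)]\le E_P[\nu(U)]\le E_P[U(\vt\cdot S_T)].$$
So $\vt$ is optimal, and so are almost all the feedback strategies obtained from it by Theorem \ref{choquet}.
\end{proof}

\section{Proofs}\label{sec:proofs}
We supply the arguments deferred above, still in the normalised market.

\begin{proof}[Proof of Lemma \ref{compact}]
Let $\mathbb V$ be the Polish space of measures $q_t(dz)\,dt$ on $[0,T]\times\R^d$. We give $\Omega\times C[0,T]\times\mathbb V$ the filtration generated by $\mathbb F$ and the coordinates; then $q$ has a predictable version \cite{ENJ}. Consider a law on this space with first marginal $Q$ under which $X_0=0$, $q$ is carried by the range of $\Pi$ and $E\int w(X)q(|z|^2)\,dt<\infty$. By It\^o's formula, it defines an $\ve$-strategy if and only if
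\begin{equation}\label{MP}
Nf(X)-\int_0^\cdot\!\!\int\Big(\tfrac12N_sf''(X_s)(\ve^2+|z|^2)+f'(X_s)z^\top\zeta^N_s\Big)q_s(dz)\,ds
\end{equation}
is a martingale for all bounded $\mathbb F$-martingales $N$ and all $f\in C_c^2(\R)\cup\{1\}$.

By \eqref{apriori} and \eqref{NC}, the brackets $\la X^n\ra$ are tight in $C[0,T]$. So are then the $X^n$, by Theorem VI.4.13 in \cite{JS}. The $q^n$ are tight because their mean measures are. Hence the laws of $(\omega,X^n,q^n)$ converge stably along a subsequence.

If $h(\omega,t,x,z)$ is bounded, measurable and continuous in $(x,z)$, then $\iint h(t,X_t,z)\,q_t(dz)\,dt$ is continuous in $(X,q)$, because the time marginal is fixed. So the occupation measures converge. The same continuity holds for \eqref{MP} once $z$ and $\zeta^N$ are truncated. By \eqref{apriori}, \eqref{NC} and the Cauchy--Schwarz inequality, the truncation error is small in $L^1$, uniformly in large $n$ and also under the limit law. Testing increments against bounded functions of the past which are continuous in $(X,q)$ shows that \eqref{MP} remains a martingale. The support and integrability conditions persist by lower semicontinuity.

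Finally, \eqref{tails} gives $\sup_nR\,Q[\inf X^n<-R]\to0$ as $R\to\infty$. So the limit satisfies \eqref{crit} and is admissible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mix}]
The laws of admissible randomised strategies are described by the conditions in the previous proof with $\ve=0$, by \eqref{crit}, and by $E\int1\wedge\Var q_t\,dt=0$. Countably many test functions suffice in \eqref{MP}. So these laws form a Borel set, on which the occupation measure is a Borel function. By the Jankov--von Neumann theorem (Theorem 18.1 in \cite{Ke}), a Borel relation between standard Borel spaces has a universally measurable selector on its domain. We can thus select a law for $\pi$-a.e.\ $m'$ and integrate these laws with respect to $\pi$. By \eqref{apriori} and the assumption, the mixture has the required integrability. The martingale property of \eqref{MP}, the supermartingale property of $X$ and the conditions on $q$ are all preserved by mixing.
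\end{proof}

\begin{proof}[Proof of Lemma \ref{energy}]
For a bounded $\ve$-strategy and $\xi\in\R$, put
$$\varphi_t:=E[e^{i\xi X_t}|\F],\qquad \varphi^{(1)}_t:=m_t(ze^{i\xi x}),\qquad \varphi^{(2)}_t:=m_t(|z|^2e^{i\xi x}).$$
It\^o's formula and \eqref{proj} give $d\varphi=i\xi\varphi^{(1)}dS-\frac12\xi^2(\ve^2\varphi+\varphi^{(2)})\,dt$. This equation is linear. For any linear combination of bounded $\ve$-strategies, it yields
\begin{equation}\label{four}
\frac{|\varphi_0|^2-E|\varphi_T|^2}{\xi^2}=E\int_0^T\Big(\ve^2|\varphi|^2+\operatorname{Re}\big(\bar\varphi\,\varphi^{(2)}\big)-|\varphi^{(1)}|^2\Big)dt.
\end{equation}
For a signed measure $n$ on $\R^d$ with bounded support, put
$$\mathcal Q(n):=n(1)\,n(|z|^2)-|n(z)|^2=\tfrac12\iint|z-z'|^2\,n(dz)\,n(dz').$$

1) For a single strategy, multiply \eqref{four} by $e^{-\delta\xi^2}/(2\pi)$ and integrate over $\xi$. Let $\rho_\delta k_\delta\,d\lambda$ be the convolution of $m$ in $x$ with $\mathcal N_\delta$. By Plancherel's theorem, the right-hand side becomes $\int(\ve^2\rho_\delta^2+\mathcal Q(\rho_\delta k_\delta))\,d\lambda$, and $\mathcal Q(\rho_\delta k_\delta)=\rho_\delta^2\Var k_\delta\ge0$. If $X'_T$ is a conditionally independent copy of $X_T$ given $\F$, the left-hand side is at most
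$$\frac1{2\pi}E\int\frac{1-\cos(\xi(X_T-X_T'))}{\xi^2}\,d\xi=\tfrac12E|X_T-X_T'|\le E|X_T|.$$
So $(\rho_\delta)$ is bounded in $L^2(\lambda)$, and $\mu$ has a density $\rho\in L^2(\lambda)$. The densities of the three moments in $\mathcal Q$ then converge in $L^2(\lambda)$ as $\delta\to0$. This proves the bound.

Now let $k$ be a bounded rule, and let $k^n$ be its mollifications in $x$. The functions $\bar k^n$ and $(\ve^2+\Var k^n)^{1/2}$ are bounded and Lipschitz in $x$, uniformly in $(\omega,t)$. With an independent Brownian motion $\beta$, we can therefore solve
$$dX^n=\bar k^n(t,X^n)\,dS+\big(\ve^2+\Var k^n(t,X^n)\big)^{1/2}d\beta,\qquad X^n_0=0.$$
With $q^n_t=k^n(t,X^n_t)$, this is a bounded $\ve$-strategy with occupation measure $\rho^nk^nd\lambda$. Along a subsequence, $\rho^n\to\rho$ weakly in $L^2(\lambda)$. For bounded continuous $f$, we have $k^n(f)\to k(f)$ in $L^2(\lambda)$, locally in $x$. So the occupation measures converge to $\rho\,k\,d\lambda$, and Lemma \ref{compact} applies.

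2) Here $\varphi_0=0$, so \eqref{four} and Plancherel's theorem give
$$\ve^2\|r\|^2+\int\mathcal Q\big((r+sg)k\big)\,d\lambda\le0.$$
The form $\mathcal Q$ is invariant under translations in $z$. Centring at $\bar k$, we find
$$\mathcal Q\big((r+sg)k\big)=r^2\sigma^2+rs\,k\big(g|z-\bar k|^2\big)-s^2\big|k\big(g(z-\bar k)\big)\big|^2\ge\sigma^2\big(r^2-|rs|-s^2\big).$$
Hence $\|r\|_*^2\le\|r\|_*\|\sigma s\|+\|\sigma s\|^2$, which implies \eqref{star}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{flux}]
1) Take the sequence from Lemma \ref{good}, and add to $X^n$ an independent centred normal variable of variance $1/n$, known at time $0$. We keep the notation. The convergence, tightness and uniform integrability in that lemma are preserved, and so are \eqref{proj} and the bound on $m^n(w|z|^2)$. Now $\mu^n_t$ has a strictly positive density, and its quantiles $x^n_t(u)$ are continuous in $t$.

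Fix $n$ and $u$. Put $h_t:=\one_{\{X^n_t\le x^n_t(u)\}}$ and $\Phi_t:=E[X^n_th_t|\F]=\int_0^ux^n_t(r)\,dr$. For $s<t$, we have $E[h_s|\F]=E[h_t|\F]=u$ and $(X^n_t-x^n_t(u))(h_t-h_s)\le0$. So \eqref{proj} gives
$$\Phi_t\le E[X^n_th_s|\F]=\Phi_s+\int_s^tE[h_s\bar q^n_r|\F]\,dS_r.$$
For fixed $r$, we have $h_s\to h_r$ a.s.\ as $s\uparrow r$. Summing over partitions with vanishing mesh therefore shows that
$$\ell^{n,u}:=\Phi_0+E[h\bar q^n|\F]\cdot S-\Phi$$
is increasing. As $\Phi_0\le0$, we have for all $y\ge0$ that
\begin{equation}\label{ellbound}
E[\ell^{n,u}_T]\le-E[\Phi_T]\le uy+E[(X^n_T+y)^-].
\end{equation}
For $u<v$, put $I^n_t:=(x^n_t(u),x^n_t(v)]$ and $\theta^n_t:=m^n_t(z\one_{\{x\in I^n_t\}})$. Then
\begin{equation}\label{pre}
\int_u^vx^n_t(r)\,dr=\int_u^vx^n_0(r)\,dr+\theta^n\cdot S_t+\ell^{n,u}_t-\ell^{n,v}_t.
\end{equation}

2) Fix $(\omega,t)$ with $m^n_t\to m_t$. The quantile functions converge a.e., so the left-hand side of \eqref{pre} tends to that of \eqref{fluxeq}. Under $m^n_t$, the rank $r=\mu^n_t((-\infty,x])$ is uniform and $x=x^n_t(r)$. Under any limit of the laws of $(r,x,z)$, we thus have $x=x_t(r)$, and then $z=z_t(r)$ because $m$ is pure. Hence
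\begin{equation}\label{rankconv}
m^n_t\big(f(z)\one_{\{x\in I^n_t\}}\big)\longrightarrow\int_u^vf(z_t(r))\,dr\quad\text{for bounded continuous }f.
\end{equation}

Let $\tau_R$ be the first time at which $|x^n(u)|$ or $|x^n(v)|$ exceeds $R$ for some $n$, capped at $T$. The tightness in Lemma \ref{good} gives a.s.\ $\tau_R=T$ for large $R$. Moreover,
$$\sup_nE\int_0^{\tau_R}m^n_t\big(|z|^2\one_{\{x\in I^n_t\}}\big)dt\le\frac{\sup_nm^n(w|z|^2)}{\min_{[-R,R]}w}<\infty.$$
With \eqref{rankconv} and Fatou's lemma, this gives the integrability of $z$. By truncation, it also shows that on $[0,\tau_R]$, the processes $\theta^n$ converge to $\int_u^vz(r)\,dr$ in $L^1(Q\otimes dt)$, and hence weakly in $L^2(Q\otimes dt)$.

3) By Mazur's lemma, forward convex combinations converge strongly in $L^2$, simultaneously for all dyadic $u,v$ and all $R\in\mathbb N$. Their stochastic integrals then converge uniformly in probability. By \eqref{ellbound} and Koml\'os' theorem, further convex combinations make $\ell^{n,u}_t$ converge a.s.\ for all dyadic $u$ and rational $t$. Let $\ell^u$ be the right-continuous regularisation of the limit. Convergence holds at its continuity points in $(0,T)$, and so \eqref{pre} yields \eqref{fluxeq}. Finally, \eqref{ellbound} gives $E[\ell^u_T]\le uy+E[\nu((x+y)^-)]$ for all $y\ge0$, which implies both assertions on $E[\ell^u_T]$.
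\end{proof}

\begin{proof}[Proof of Proposition \ref{values}]
1) Since $0\in C$, there are bounded predictable selectors $\varphi^i$, $i\in\mathbb N$, whose values are dense in $C$. Call a strategy \emph{discrete} if it equals $\varphi^{I_j}$ on $(\sigma_j,\sigma_{j+1}]$, where the $\mathbb F$-stopping times $\sigma_j$ increase stationarily from $0$ to $T$ and $I_j$ is $\G_{\sigma_j}$-measurable. The conditional law of $(I_0,\dots,I_j)$ given $\F$ is $\F_{\sigma_j}$-measurable. So we can generate the indices successively from independent uniform variables, keeping their joint law with $\omega$. Fixing these variables shows that a discrete strategy is in law a mixture of ordinary ones.

Between two $\mathbb F$-stopping times, every square-integrable $C$-valued randomised strategy is a limit in $L^2$ of discrete ones with finitely many steps. This holds under $P\otimes dt$ as well as under $Q\otimes dt$. Indeed, approximate it first by a finite sum $\sum_i\varphi^i\one_{A_i}$ over a $\mathbb G$-predictable partition, and then approximate the $A_i$ by elementary predictable sets.

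2) Let $\vt\in\Theta^r(C)$ and $X=\vt\cdot S$. Put $N_t:=E[Z|\F_t]$, $L:=N_-^{-1}\cdot N^c$ and $\widetilde X:=X-X\cdot L$. By Jensen's inequality, $X^2/N$ is a submartingale with final mean $E_P[X_T^2]$. In It\^o's formula for $X^2/N$, the jump terms are nonnegative and the continuous second order term is $\int N_-^{-1}d\la\widetilde X\ra$. So the latter is integrable. Applying It\^o's formula to $e^{-3\la L\ra}X^2\ge0$ and using $d\la X\ra\le2\,d\la\widetilde X\ra+2X^2d\la L\ra$, we obtain after localisation
$$E\int_0^\tau e^{-3\la L\ra}d\la X\ra\le6E\la\widetilde X\ra_\tau\quad\text{for all stopping times }\tau.$$
Let $b$ be the $P$-drift of $S$. Choose $\mathbb F$-stopping times $\tau_j$, increasing stationarily to $T$, before which $N$, $\la L\ra$, $\int|b|^2dt$ and the density process of $P$ with respect to $Q$ are bounded. Then $E_P\int_0^{\tau_j}|\vt|^2dt<\infty$.

Apply step 1) on each $(\tau_{j-1},\tau_j]$ with sufficiently small errors. We get a discrete strategy whose gains $X'$ make $\sup_t|X'_t-X_t|$ arbitrarily small in $L^2(P)$. In particular, $X'$ is a $Q$-martingale. By \eqref{tails} and \eqref{crit} for $\pm X'$ and Fatou's lemma, so are the gains of almost all its ordinary components. This proves the claim for \eqref{MVH}, and for \eqref{MV1} by \eqref{embed}.

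3) In the classical case, let $u(x)$ be the value over ordinary strategies for initial capital $x$. Take wealth processes $V^1,V^2$ starting from $x_1<x_2$, and put $h:=(x_2-x_1)/2$. Follow $V^1+h$ and $V^2-h$ until $V^2-V^1$ first equals $h$, and then exchange the two strategies. The new wealth processes start from $(x_1+x_2)/2$, lie between $V^1$ and $V^2$, and have the same sum. So the increasing function $u$ is midpoint concave, and hence continuous on $(0,\infty)$.

Now let $X\ge-x_0$ be the gains of a $C$-valued randomised strategy, and fix $\delta>0$. By stopping and step 1), $X$ is a uniform limit in probability of gains of discrete strategies. Stop these when they reach $-x_0-\delta$. They remain mixtures of ordinary strategies and still converge to $X$. Fatou's lemma gives $u(x_0+2\delta)\ge E_P[U_0(x_0+X_T)]$, and we let $\delta\to0$.
\end{proof}

\section{Related work}\label{sec:lit}
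\subsection{Portfolio constraints}
Without constraints, the general theory of quadratic hedging is due to \v Cern\'y and Kallsen \cite{CK}, and \v Cern\'y and Czichowsky \cite{CC} identified the law of one price as the minimal assumption. Czichowsky and Schweizer \cite{CS12,CS13} proved closedness under closed constraints and existence under convex ones. For continuous prices, Theorem \ref{quad} removes the convexity, at the unavoidable cost of a weak formulation. Unlike those papers, we cannot allow jumps in $S$. In the same way, Theorem \ref{util} is a non-convex counterpart of the existence results in \cite{KS03,LZ}, and Theorem \ref{main} plays the role which \cite{DS94,DS99} play in the convex theory.

Non-convex constraints are allowed by Hu, Imkeller and M\"uller \cite{HIM} for exponential, power and logarithmic utility, by Nutz \cite{Nu} for power utility in L\'evy models, and by Hu and Zhou \cite{HZ} for homogeneous linear-quadratic problems with cones. In all these cases, wealth factors out of the value function and the optimal wealth equation has a strong solution. This structure is lost for \eqref{MVH} with a general payoff or a non-conic constraint. Integer constraints in discrete time, including variance-optimal hedging, are studied by Gerhold and Kr\"uhner \cite{GK}.

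\subsection{Stochastic control}
Relaxed controls and the argument for Lemma \ref{compact} go back to El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{ENJ} and Haussmann and Lepeltier \cite{HL}. Kotlov \cite{Ko} studies stable limits over a fixed Brownian basis, where the same residual noise $X^\perp$ appears. Linear equations for occupation measures and conditional laws are treated in \cite{BB,LSZ}. The classical passage from relaxed to strict controls uses Filippov's convexity condition. For the pair $(S,X)$, it would require $\{(z,|z|^2):z\in C\}$ to be convex, which happens only if $C$ is a single point.

Obtaining pure controls as extreme points follows Lindenstrauss' proof \cite{Li} of Lyapunov's theorem, which also underlies Neustadt's existence theorem \cite{Ne} for deterministic linear systems. For Markov decision processes, see \cite{PZ}. The bound in part 1) of Lemma \ref{energy} is a conditional, one-dimensional estimate of Krylov type. Alternating free motion with sorting is reminiscent of Brenier's transport-collapse scheme \cite{Br}, and rank-based particle systems with common noise appear in \cite{KSa}. The exchange of strategies in the proof of Proposition \ref{values} is a coupling in the spirit of Hobson \cite{Ho}.

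To our knowledge, the splitting of arbitrary limits in Proposition \ref{split} and the use of ranks to remove concentrations in Proposition \ref{rank} are not in this literature. Both rely on the fact that wealth is one-dimensional, and neither restricts the number of assets or the size of the positions.

\end{document}
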